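# The Cost of Learning the Weights in Temporally Local Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

The best weights for a Temporally Local Maximum Likelihood (TLML) estimator depend on the unknown dynamics of the parameter. This paper determines the cost of not knowing them. We consider the Gaussian location model with known noise variance, where the parameter is any strictly stationary process with finite variance, independent of the noise. With $T$ observations, the minimax excess mean squared error over the best TLML estimator with decreasing weights is of exact order $T^{-3/4}$. If the latest observation receives at most a share $1/m$ of the total weight, the exact order is $\min(T^{-3/4},m^{-1/3}T^{-2/3})$, for $1\le m\le T/(\log T)^9$. A single estimator attains all these rates without any mixing assumption, and the lower bound already holds for Gaussian ARMA parameters. If the weights need not decrease, the minimax excess does not tend to zero. For forecasts of bounded stationary series by smooth functions of weighted averages over at most $T/4$ lags, such as a forecast of SIS counts, we prove an upper bound of order $(\log T/T)^{3/4}$.

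**Keywords:** Local Maximum Likelihood, Rolling Estimator, Decreasing Weights, Minimax Regret, Oracle Inequality, Ultra Long Run, SIS Model.

## 1. Introduction

A rolling estimator requires a decision on how fast to forget the past. Gourieroux, Jasiak (2021), henceforth GJ, describe the behaviour of TLML estimators with given weights when the parameter is constant, stationary, or follows an Ultra Long Run (ULR) process. They leave the law of the parameter unspecified, and note that this causes a curse of dimensionality for inference [GJ, Section 3.4.2]. The same difficulty affects the weights. The best ones depend on that law, and only one path is available to learn them.

Our aim is to find how closely a data-driven procedure can approach the best decreasing weights. We work in the Gaussian model with mean heterogeneity [GJ, Example 5], assuming only that the parameter is strictly stationary, square integrable and independent of the noise. The benchmark is an oracle that knows the law of the parameter and picks the best decreasing weights on all $T$ observations.

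We show that every estimator loses at least $cT^{-3/4}$ to this oracle for some parameter process, and that one estimator never loses more than $CT^{-3/4}$. The constants are universal. If the oracle must keep its largest weight below $1/m$, the order becomes $\min(T^{-3/4},m^{-1/3}T^{-2/3})$, as long as $m\le T/(\log T)^9$. Hence the cost of learning stays the same from the most local weights up to windows of length $T^{1/4}$, and decreases afterwards.

The closest work is Jeong, Johari, Rothenhäusler, Fox (2025). They estimate the weights nonparametrically under stationary random distribution shifts, and prove consistency for a fixed number of lags. Their application imposes the two constraints studied here, monotonicity and a cap on the first weight. We know of no earlier sharp rate for this class of weights. Other approaches tune a scalar discount rate or bandwidth [Giraitis, Kapetanios, Price (2013), Nishi (2024)], combine several forgetting factors [Wang, Goude, Yao (2026)], or bound the risk of weighted estimators by a learning term and a drift term [Brock, Nagler (2026)].

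General results on adaptive filtering do not give these rates. The regret bounds of universal filtering for bounded signals grow at least linearly with the length of the filter, which is $T$ here [Moon, Weissman (2009), Garber, Hazan (2011)]. Structure-blind recovery allows for long filters, but pays a multiplicative price [Ostrovsky et al. (2016)]. The sharp results of Aggarwal (2026) concern logistic prediction from exogenous inputs, with an envelope on the coefficients instead of a shape constraint. Finally, decreasing weights are mixtures of $T$ flat windows, and the generic rate for convex aggregation of $T$ estimators is only $\sqrt{\log T/T}$ [Tsybakov (2003)].

Section 2 defines the model and the regret. Section 3 gives the lower and upper bounds, and shows that monotonicity cannot simply be dropped. Section 4 applies the results to the three types of dynamics in GJ and to the Susceptible-Infected-Susceptible (SIS) model. Concluding remarks are in Section 5, and the longer proofs are in Appendices 1-4.

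## 2. The Dynamic Model and the Regret

### 2.1 The model

We observe $y_1,\dots,y_T$, where

$$y_t=\theta_t+u_t,\qquad t\in\mathbb Z.\tag{2.1}$$

**Assumption A.1:** The errors $u_t$ are i.i.d. $N(0,1)$. The process $(\theta_t)$ is independent of $(u_t)$, strictly stationary, and $E\theta_t^2<\infty$.

The law of $(\theta_t)$ may depend on $T$, so ULR arrays are included. There is no bound on its variance and no ergodicity condition. An estimator $\delta$ is any measurable function of $y_1,\dots,y_T$, and its risk is $R(\delta)=E(\delta-\theta_T)^2$.

Below, $c$ and $C$ are positive universal constants that may change from line to line, and $L=\log T$. "Decreasing" means nonincreasing, and "$T$ large" means larger than a universal constant.

### 2.2 The weights

For nonnegative weights normalized to sum to one, the TLML estimator in model (2.1) is

$$\hat\theta_T(w)=\arg\max_\theta\Big\{-\tfrac12\sum_{h=0}^{T-1}w(h)(y_{T-h}-\theta)^2\Big\}=\sum_{h=0}^{T-1}w(h)y_{T-h}.$$

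We write $R(w)$ for its risk. For $1\le m\le T$, let

$$\mathcal W_T(m)=\Big\{w:\ \frac1m\ge w(0)\ge w(1)\ge\dots\ge w(T-1)\ge0,\ \ \sum_hw(h)=1\Big\}.$$

The class $\mathcal W_T(1)$ contains all decreasing weights. The quantity $1/w(0)$ is an effective window length. It equals $H$ for a flat window of length $H$. It is about $1/\alpha$ for geometric weights proportional to $(1-\alpha)^h$ when $\alpha T$ is large. It is of order $T^{1-\gamma}$ for hyperbolic weights proportional to $(h+1)^{-\gamma}$, $0<\gamma<1$.

### 2.3 The regret

The minimax regret is

$$\mathrm{Reg}_T(m)=\inf_\delta\ \sup\Big[R(\delta)-\min_{w\in\mathcal W_T(m)}R(w)\Big],\tag{2.2}$$

where the supremum is over all laws satisfying A.1. The infimum covers TLML estimators with data-driven weights, as well as all other linear or nonlinear filters. We define

$$\rho_T(m)=\min\big(T^{-3/4},\ m^{-1/3}T^{-2/3}\big).$$

## 3. The Minimax Regret Under Stationarity

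### 3.1 Lower bound

**Proposition 1:** There are universal constants $c_0,c>0$ such that

$$\mathrm{Reg}_T(m)\ge c\,\rho_T(m)\qquad\text{for }1\le m\le c_0T.$$

This remains true if the supremum in (2.2) is restricted to zero-mean Gaussian ARMA processes of arbitrary orders.

**Proof:** See Appendix 1.

The exponents have a simple interpretation. Weights spread over $n\ge m$ lags can be perturbed by about $1/(nd)$ on each of $d\le n$ blocks of lags and remain decreasing. Each perturbation has a squared norm of order $1/(nd^3)$, which is at the detection limit $1/T$ when $d=(T/n)^{1/3}$. The loss is then $d/T$, and it is largest for $n=\max(m,T^{1/4})$. The proof must also show that all these weights are nearly optimal for actual parameter processes, and account for the fact that the same path is used to learn the weights and to apply them.

### 3.2 Upper bound

**Proposition 2:** For $T$ large, there is an estimator $\tilde\theta_T$, whose definition depends on $T$ only, such that under A.1

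$$R(\tilde\theta_T)\le R(w)+C\Big[\rho_T(m)+\frac{L^3}{T}\Big]\qquad\text{for all }m\in[1,T]\text{ and }w\in\mathcal W_T(m).$$

For $T$ large and $m\le T/L^9$, we have $L^3/T\le\rho_T(m)$. Propositions 1 and 2 then give the exact order.

**Corollary 1:** For $T$ large and $1\le m\le T/(\log T)^9$,

$$c\,\rho_T(m)\le \mathrm{Reg}_T(m)\le C\rho_T(m).$$

In particular, the minimax regret with respect to all decreasing weights is of order $T^{-3/4}$.

The proof of Proposition 2 relies on two lemmas. For a real polynomial $Q(z)=\sum_hQ_hz^h$ with $Q(0)=1$, let

$$e_t(Q)=\sum_hQ_hy_{t-h},\qquad \sigma^2(Q)=E\,e_t(Q)^2=\int|Q(e^{i\lambda})|^2\,dF(\lambda),$$

where $F$ is the spectral measure of the sequence $E(y_ty_{t-h})$. The variable $e_t(Q)-u_t$ is independent of $u_t$. Hence $\sigma^2(Q)\ge1$ and $E[u_te_t(Q)]=1$.

**Lemma 1:** For $T$ large and $1\le m\le T$, there is a finite set $\mathcal Q_m$ of real polynomials of degree at most $T/2$, with constant term 1, such that:

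i) $\log|\mathcal Q_m|\le C[T\rho_T(m)+L^3]$;

ii) for every $v(z)=\sum_{h=1}^Tv_hz^h$ with $2/m\ge v_1\ge\dots\ge v_T\ge0$ and $\sum_h v_h=1$, there is a random element $Q$ of $\mathcal Q_m$ with

$$E|Q(z)|^2\le\big[1+C\rho_T(m)+CL/T\big]\,|1-v(z)|^2\qquad\text{for all }|z|=1.\tag{3.1}$$

**Proof:** See Appendix 2.

This is the main step. The error in (3.1) is relative and holds at every frequency, which is why nothing has to be assumed about $F$.

**Lemma 2:** Let $Q_1,\dots,Q_M$ be real polynomials of degree at most $T/2$ with constant term 1, and let $\omega_1,\dots,\omega_M>0$ sum to one. There is an estimator $\delta$ such that, under A.1 and for all $j$,

$$R(\delta)\le1-\frac1{\sigma^2(Q_j)}+\frac{48\log(1/\omega_j)+64(1+L)}{T}.$$

**Proof:** See Appendix 3.

**Proof of Proposition 2:** List the elements of $\mathcal Q_m$ for $m=1,2,4,\ldots\le T$. Give the same total mass $\omega$ to each value of $m$, and spread it uniformly over $\mathcal Q_m$. Let $\tilde\theta_T$ be the estimator of Lemma 2.

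Fix $w\in\mathcal W_T(m)$. We may assume that $m$ is a power of 2, since rounding $m$ down enlarges the class and multiplies $\rho_T(m)$ by at most $2^{1/3}$. Put $\kappa=1-w(0)$ and $v_h=w(h)/\kappa$ for $h\ge1$. If $\kappa=0$, then $m=1$ and we take $v(z)=z$. We have $v_1\le2/m$: this is trivial for $m=1$, and otherwise $\kappa\ge1/2$.

Since $\hat\theta_T(w)-\theta_T=u_T-\kappa\, e_T(1-v)$,

$$R(w)=1-2\kappa+\kappa^2\sigma^2(1-v)\ge1-\frac1{\sigma^2(1-v)}.$$

Integrating (3.1) with respect to $F$ shows that some $Q\in\mathcal Q_m$ satisfies $\sigma^2(Q)\le(1+\varepsilon)\sigma^2(1-v)$, where $\varepsilon=C\rho_T(m)+CL/T$. As $\sigma^2(1-v)\ge1$, we get $1-1/\sigma^2(Q)\le R(w)+\varepsilon$. Lemma 2 and Lemma 1 i) complete the proof. QED

### 3.3 The role of monotonicity

GJ define the TLML estimator for arbitrary nonnegative weights. An oracle with that freedom cannot be approached uniformly.

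**Proposition 3:** If $\mathcal W_T(m)$ is replaced in (2.2) by the set of all nonnegative weights summing to one, the minimax regret is at least $c$ for $T$ large.

**Proof:** Let $(\zeta_t)$ be i.i.d. $N(0,1)$. Take $\theta_t=\zeta_t$ under $P_0$, and $\theta_t=(\zeta_t+\zeta_{t-T+1})/\sqrt2$ under $P_1$. The conditional means of $\theta_T$ given the sample are

$$M_0=y_T/2,\qquad M_1=(7y_T+2y_1)/15.$$

Let $\bar y$ be the sample mean. Then $M_0+\bar y/2$ and $M_1+2\bar y/5$ are TLML estimators with nonnegative weights. Since $E\bar y^2\le3/T$, their risks exceed those of $M_0$ under $P_0$ and of $M_1$ under $P_1$ by at most $1/T$.

Under both laws, $(y_2,\dots,y_{T-1})$ has the same distribution and is independent of $(y_1,y_T)$. Let $p_0,p_1$ be the two densities of this pair. For any $\delta$, the sum of the two regrets is at least

$$E_0(\delta-M_0)^2+E_1(\delta-M_1)^2-\frac2T\ \ge\ \frac12\int_{\mathbb R^2}(M_0-M_1)^2\min(p_0,p_1)-\frac2T.$$

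The integral is positive and does not depend on $T$. QED

## 4. An Illustration

### 4.1 Three types of parameter dynamics

The same estimator $\tilde\theta_T$ is used in the following examples, without being told which one applies.

**Example 1: Constant parameter.** Uniform weights have risk $1/T$ and belong to $\mathcal W_T(T)$. Hence $R(\tilde\theta_T)\le CL^3/T$.

**Example 2: ULR parameter.** As in GJ, Section 3.3, let $\theta_t$ be a stationary Ornstein-Uhlenbeck process with fixed volatility $\eta>0$, sampled at the dates $t/T$. Take weights proportional to $(1-\alpha)^h$, with $\alpha=\eta/\sqrt T$.

The noise contributes $\alpha/2+O(\alpha^2)$ to the risk. The increments of $\theta_t$ have variance at most $\eta^2/T$ and are negatively correlated. Hence the parameter contributes at most $(\eta^2/T)\sum_{h\ge1}(1-\alpha)^{2h}\le\eta^2/(2\alpha T)$. Proposition 2, with $m$ of order $\sqrt T$, gives

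$$R(\tilde\theta_T)\le\eta\,T^{-1/2}+O(T^{-5/6}).$$

The leading term is that of the Kalman filter with known dynamics. By comparison, the windows proportional to $T$ in GJ, Proposition 4, leave an error that does not vanish.

**Example 3: I.i.d. parameter.** If the $\theta_t$ are i.i.d. $N(0,1)$, then

$$R(w)=\tfrac12+2\big[w(0)-\tfrac12\big]^2+2\sum_{h\ge1}w(h)^2.$$

Every flat, geometric or hyperbolic sequence, with any exponent $\gamma>0$, satisfies either $w(1)\ge w(0)/4$ or $w(0)\ge0.6$. In both cases $R(w)\ge0.52$. The estimator $(y_T+\bar y)/2$ has decreasing weights and risk $1/2+1/(2T)$, so $R(\tilde\theta_T)\le1/2+CT^{-3/4}$. Thus even the best member of the three usual families can have a regret bounded away from zero.

### 4.2 Nonlinear estimators and the SIS model

Many TLML estimators are smooth functions of weighted averages. Their accuracy can be measured by the forecast error, as proposed in GJ, Section 3.4.2. The upper bound then persists up to a logarithmic factor.

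**Proposition 4:** Let $(y_t,x_t)\in\mathbb R\times\mathbb R^K$ be an observed strictly stationary process with $|y_t|\le B$ and $\|x_t\|\le B$. Let $G(y,x)$ be a given measurable function, twice continuously differentiable in $x\in\mathbb R^K$, such that $G$ and its first two derivatives in $x$ have norms at most $B$. Define

$$\hat y_{T+1}(w)=G\Big(y_T,\sum_hw(h)x_{T-h}\Big).$$

For $T$ large, there is a forecast $\tilde y_{T+1}$, based on the dates $1,\dots,T$ and not depending on the law of the process, such that

$$E(y_{T+1}-\tilde y_{T+1})^2\le E[y_{T+1}-\hat y_{T+1}(w)]^2+C_B\,(L/T)^{3/4}$$

for all $w\in\mathcal W_T(1)$ with at most $T/4$ nonzero terms. The constant $C_B$ depends on $B$ only.

**Proof:** See Appendix 4.

Consider the SIS model of GJ with counts of infected $N_0,\dots,N_T$ restricted to $\{1,\dots,n\}$, and with contagion and recovery rates such that $(N_t)$ is strictly stationary. Under the low-prevalence approximation $\mathcal P(R_0N_{t-1})$, the Poisson TLML estimator of the reproductive number is

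$$\hat R_{0,T}(w)=\frac{\sum_hw(h)N_{T-h}}{\sum_hw(h)N_{T-h-1}}.$$

Proposition 4 applies to the forecast $\hat R_{0,T}(w)N_T$, with a constant depending on $n$. Take $y_t=N_t$, $x_t=(N_t,N_{t-1})$, and $G(y,x)=yx_1/x_2$ multiplied by a smooth cutoff equal to one on $[1,n]^3$. The Poisson approximation does not have to be correct.

## 5. Concluding Remarks

In the Gaussian location model, monotonicity of the weights removes the curse of dimensionality from their choice. Under A.1, the best decreasing weights can be matched up to a term of order $T^{-3/4}$, and no method improves this order uniformly.

The results have some limits. The estimator $\tilde\theta_T$ aggregates a very large set of filters. It is not itself a TLML estimator, and we make no claim of computational efficiency. The least favourable ARMA processes depend on $T$, so faster rates may hold within a fixed parametric family. The two bounds can differ by a factor of order up to $(\log T)^3$ when $T/(\log T)^9<m\le c_0T$, and no lower bound is given for larger $m$. For the SIS model, only an upper bound is proved.

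## Appendix 1: Proof of the Lower Bound

We perturb a decreasing sequence on blocks, as is usual in estimation under monotonicity [see e.g. Birgé (1987)]. We then use the integration by parts behind the van Trees inequality [Gill, Levit (1995)].

Let $\bar m=\max(m,T^{1/4})$ and

$$d=\lfloor(T/\bar m)^{1/3}\rfloor=\lfloor T\rho_T(m)\rfloor,\qquad \ell=\lceil2\bar m/d\rceil,\qquad n=d\ell.$$

Since $d\le\bar m$, we have $\ell\ge2$, $2\bar m\le n\le3\bar m$ and $nd^3\le3T$. By taking $c_0$ small, we can make $d$ larger than any given constant. In particular, $d\ge2$ and $n<T/2$.

**a) A family of decreasing sequences**

We identify a sequence with its generating function. For $|z|=1$, put $x=|1-z|^2$. For $p\ge2$, let

$$g_p(z)=\frac{z}{p-(p-1)z}=\sum_{h\ge1}\frac1p\Big(1-\frac1p\Big)^{h-1}z^h.$$

A direct computation gives

$$|g_p|^2=\frac1{1+p(p-1)x},\qquad \operatorname{Re}g_p=\Big(1-\frac{px}2\Big)|g_p|^2\ge|g_p|^2-\frac1p.\tag{a.1}$$

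Let $\tau(h)=\max\{0,\min(h,\ell+1-h)\}$. This tent is supported on $\{1,\dots,\ell\}$, with $\|\tau\|_1\le\ell^2$ and $\|\tau\|_2^2\ge\ell^3/16$. The absolute values of its second differences sum to 4. Hence

$$|\tau(z)|\le\min(\ell^2,4/x)\le17\ell^2|g_{2\ell}|^2.$$

The sequences $a_i(h)=\tau(h-(i-1)\ell)/\|\tau\|_2$, $i=1,\dots,d$, are orthonormal and supported in $\{1,\dots,n\}$. Put $b=\|\tau\|_2/(200n^2)$, so that $b^2\ge c/(nd^3)\ge c/T$. For $\xi\in[-b,b]^d$, define

$$\phi=\frac{g_n}4+\frac{g_{2\ell}}{4d}+\sum_{i=1}^d\xi_ia_i,\qquad\text{and note that}\quad\Big|\sum_i\xi_ia_i(z)\Big|\le\frac{|g_{2\ell}|^2}{8d}.\tag{a.2}$$

For $1\le h\le n$, the coefficients of $g_n/4$ fall by at least $1/(4en^2)$ between $h$ and $h+1$, while those of the perturbation change by at most $1/(100n^2)$. Beyond $n$ there is no perturbation. Therefore $(\phi_h)_{h\ge1}$ is decreasing and positive. Moreover, $\phi_1\le1/n$ and $\sum_h\phi_h\le1/2$.

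From (a.1) and (a.2),

$$2\operatorname{Re}\phi\ge\frac{|g_n|^2}2+\frac{|g_{2\ell}|^2}{4d}-\frac3{4n},\qquad|\phi|^2\le\frac{|g_n|^2}8+\frac{9|g_{2\ell}|^2}{32d^2}.$$

It follows that $1/4\le|1-\phi|^2\le1+3/(4n)$ on the unit circle.

**b) The parameter processes**

Let $\kappa=1-1/n$ and $f_\xi=1/(\kappa|1-\phi|^2)$. By part a), $1<f_\xi\le8$. We normalize spectral densities so that $(u_t)$ has density 1. Let $(\theta_t)$ be the zero-mean Gaussian process with spectral density $f_\xi-1$. This density is positive and rational, so $(\theta_t)$ is an ARMA process.

The process $(y_t)$ has density $f_\xi$, and $1-\phi$ has no zero in the closed unit disk. Thus $y_t-\sum_h\phi_hy_{t-h}$ is its innovation, with variance $1/\kappa$. The error $u_T$ is independent of the past of $y$ and has covariance 1 with the innovation at $T$. Hence

$$\theta^\circ:=E(\theta_T\mid y_s,\,s\le T)=\frac{y_T}n+\kappa\sum_{h\ge1}\phi_hy_{T-h},$$

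and $R(\delta)=E(\theta^\circ-\theta_T)^2+E(\delta-\theta^\circ)^2$ for every estimator $\delta$.

Let $\theta^\xi$ be the same expression with the sum stopped at $h=T-1$. By monotonicity, $\sum_{h\ge T}\phi_h^2\le\phi_T/2\le1/(4T)$. As $f_\xi\le8$, we get $E(\theta^\circ-\theta^\xi)^2\le2/T$.

The coefficients of $\theta^\xi$ are decreasing and sum to less than one. Spread the missing mass equally over the $T$ lags, and call the result $w_\xi$. Then $w_\xi(0)\le1/n+1/T\le1/m$, so $w_\xi\in\mathcal W_T(m)$. Also, $E[\hat\theta_T(w_\xi)-\theta^\circ]^2\le8[1/T+1/(4T)]=10/T$. Consequently,

$$R(\delta)-R(w_\xi)\ge\frac12E(\delta-\theta^\xi)^2-\frac{12}T.\tag{a.3}$$

**c) The information inequality**

Let $X_i=\sum_ha_i(h)y_{T-h}$. The variable $\theta^\xi$ depends on $\xi$ only through the term $\kappa\sum_i\xi_iX_i$. Given $\xi$, the covariance matrix $\Gamma$ of $X$ and the covariance matrix $\Sigma$ of the sample have eigenvalues in $[1,8]$.

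Draw the $\xi_i$ independently with density $b^{-1}\cos^2(\pi\xi_i/2b)$ on $[-b,b]$, whose Fisher information is $\pi^2/b^2$. Let $p(\xi,y)$ be the joint density of $\xi$ and the sample, and put $V=\sum_iX_i\,\partial_i\log p$, where $\partial_i=\partial/\partial\xi_i$. We claim that

$$EV^2\le CdT.\tag{a.4}$$

The part of $V$ due to the prior has second moment at most $8d\pi^2/b^2\le CdT$.

For the other part, fix $\xi$ and write $y=\Sigma^{1/2}\zeta$, with $\zeta$ standard normal. Then $X_i=\alpha_i'\zeta$, where $\alpha_i'\alpha_k=\Gamma_{ik}$. The $i$-th score is

$$s_i=\zeta'B_i\zeta-\operatorname{tr}B_i,\qquad B_i=\tfrac12\Sigma^{-1/2}(\partial_i\Sigma)\Sigma^{-1/2}.$$

The matrix $\partial_i\Sigma$ is Toeplitz, and its symbol satisfies $|\partial_if_\xi|\le C|a_i(z)|$. This bounds the Frobenius and operator norms:

$$\|B_i\|_F^2\le CT,\qquad\|B_i\|_{op}\le C\|a_i\|_1\le C\sqrt\ell.$$

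The cubic polynomial $\sum_iX_is_i$ is the sum of a third-order Wiener chaos with kernel $\sum_i\alpha_i\otimes B_i$ and of the linear term $2\sum_i\alpha_i'B_i\zeta$. The two are orthogonal, so

$$E\Big[\Big(\sum_iX_is_i\Big)^2\,\Big|\,\xi\Big]\le6\sum_{i,k}\Gamma_{ik}\operatorname{tr}(B_iB_k)+4\Big\|\sum_iB_i\alpha_i\Big\|^2\le CdT+Cd^2\ell.$$

Since $d\ell=n\le T$, this proves (a.4).

Now take any $\delta$ with $E(\delta-\theta^\xi)^2<\infty$ under the joint law. Integrate by parts in each $\xi_i$, with $y$ fixed. The prior vanishes at $\pm b$, so

$$E[(\delta-\theta^\xi)V]=\kappa\sum_iEX_i^2\ge d/2.$$

The Cauchy-Schwarz inequality and (a.4) give $E(\delta-\theta^\xi)^2\ge cd/T$. By (a.3), the regret averaged over the prior is at least $(cd-12)/T$. For $c_0$ small enough, this is at least a constant times $\rho_T(m)$. QED

## Appendix 2: A Finite Set of Filters

We prove Lemma 1. Part c) is a multiscale form of Maurey's sampling argument, as used for the entropy of convex hulls [Ball, Pajor (1990)]. Part d) is a polynomial version of Szegő's outer function. Write $\rho=\rho_T(m)$ and $z=e^{i\lambda}$. By symmetry and continuity, it suffices to consider $0<\lambda\le\pi$.

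**a) Mixtures of flat windows**

Let $D_H(z)=(z+\dots+z^H)/H$ and $\mu(H)=H(v_H-v_{H+1})$, with $v_{T+1}=0$. Then $\mu$ is a probability on $\{1,\dots,T\}$, $v=\sum_H\mu(H)D_H$, and $v_1=\sum_H\mu(H)/H$. We have

$$|D_H|\le\frac\pi{H\lambda},\qquad|1-D_H|\le H\lambda,\qquad|D_{H+1}-D_H|=\frac{|z^{H+1}-D_H|}{H+1}\le\min\Big(\frac2H,\lambda\Big).\tag{a.5}$$

The errors $1-D_H$ of different windows cannot cancel:

$$A(\lambda):=\sum_H\mu(H)\min(1,H\lambda)\le\pi\sqrt{17}\,|1-v(z)|.\tag{a.6}$$

To see this, consider

$$(4\operatorname{Re}-\operatorname{Im})(1-D_H)=\frac1H\sum_{h=1}^H[4(1-\cos h\lambda)+\sin h\lambda].$$

If $H\lambda\le\pi$, the $h$-th term is at least $2h\lambda/\pi$, so the average is at least $H\lambda/\pi$. If $H\lambda>\pi$, then $\sum_{h\le H}\cos h\lambda\le\pi/(2\lambda)<H/2$, so the average is at least 1. Averaging with respect to $\mu$ gives (a.6).

Since $v_1\le2/m$, the windows $H\le m/4$ have mass at most $1/2$. Hence $A(\lambda)\ge\min(1,m\lambda)/8$. Let $I_j=[2^j,2^{j+1})$ and $\beta_j=\min(1,2^j/m)$. Then

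$$\mu(I_j)\min(1,2^j\lambda)\le C\beta_jA(\lambda).\tag{a.7}$$

For $2^j\ge m$, this follows from the definition of $A$. For $2^j<m$, use $\mu(I_j)\le2^{j+1}v_1\le4\beta_j$ and the lower bound on $A$.

**b) Truncation and rounding**

Choose $J$ with $T/8<2^J\le T/4$. Move the mass of all windows $H\ge2^J$ to $H=2^J$. Next, round the masses of $I_1,\dots,I_J$ down to multiples of $T^{-3}$, keeping the conditional distributions, and put the remainder on $H=1$.

Let $\bar v$ be the resulting polynomial and $b_0,\dots,b_J$ its block masses. Let $\mu_j$ be the conditional distributions, chosen arbitrarily on empty blocks. For $1\le j<J$, we have $b_j\le\mu(I_j)$.

By (a.5), for $2^J\le H\le T$,

$$|D_H-D_{2^J}|\le C\min\big(T\lambda,1/(T\lambda)\big)\le C\min(1,H\lambda)\min\big(1,1/(T\lambda)\big).$$

The rounding changes the polynomial by at most $JT^{-3}\cdot T\lambda\le CA(\lambda)/T$. Therefore

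$$|\bar v-v|\le CA(\lambda)\min\big(1,1/(T\lambda)\big).\tag{a.8}$$

**c) Multiscale sampling**

For $H\in I_j$ and $0\le k\le j$, let $H^{(k)}$ be $H$ rounded down to a multiple of $2^{j-k}$. Thus $H^{(0)}=2^j$ and $H^{(j)}=H$. For $k\ge1$, the polynomial

$$\Delta_{jk}(H)=D_{H^{(k)}}-D_{H^{(k-1)}}$$

depends on $H$ only through $H^{(k)}$, which takes $2^k$ values. It is a sum of at most $2^{j-k}$ increments. Using the third bound in (a.5) for $\lambda\le2^{k-j}$, and the first bound otherwise, we get

$$|\Delta_{jk}(H)|\le2\pi\,2^{-k}\min(1,2^j\lambda)\min(1,2^{k-j}/\lambda).\tag{a.9}$$

We have the decomposition

$$\bar v=\sum_{j=0}^Jb_jD_{2^j}+\sum_{1\le k\le j<J}b_j\,E_{\mu_j}\Delta_{jk}.$$

Replace each expectation by an average over $n_{jk}$ draws from $\mu_j$, all independent. This defines a random polynomial $V$ of degree at most $T/4$, with $V(0)=0$ and $EV=\bar v$. The sample sizes are

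$$n_{jk}=n(q_j,2^k),\qquad q_j=(T\beta_j^22^{-j})^{1/3},\qquad n(q,a)=\big\lceil q\max\{(q/a)^3,(q/a)^{1/2}\}\big\rceil.$$

Put $s(q,a)=q\min\{(a/q)^{1/2},(q/a)^{1/4}\}$. For $q>0$, integer $2\le a\le T$ and $n=n(q,a)$,

$$\frac{q^3}{an}\le s(q,a),\qquad\log\binom{a+n}n\le C[s(q,a)+L].\tag{a.10}$$

The first inequality is immediate. For the second, there are three cases.

- If $a\le q$, the logarithm is at most $a\log[e(1+n/a)]\le Ca[1+\log(q/a)]\le Cs(q,a)$.
- If $a>q$ and $n\ge2$, it is at most $n\log[e(1+a/n)]\le Cq(q/a)^{1/2}[1+\log(a/q)]\le Cs(q,a)$.
- If $n=1$, it equals $\log(a+1)\le CL$.

Summing geometric series gives $\sum_{k\le j}s(q_j,2^k)\le C\min\{q_j,(q_j2^j)^{1/2}\}$. Since $q_j^3=T\min(2^{-j},2^j/m^2)$, we have $\sum_jq_j\le C(T/m)^{1/3}$. We also have

$$\sum_j\min\{q_j,(q_j2^j)^{1/2}\}\le\sum_j\min\{T^{1/3}2^{-j/3},\,T^{1/6}2^{j/3}\}\le CT^{1/4}.$$

Hence

$$\sum_{j,k}s(q_j,2^k)\le CT\rho.\tag{a.11}$$

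The polynomial $V$ is determined by $(b_j)$ and by the multisets of sampled values $H^{(k)}$. There are at most $(T^3+1)^J$ vectors $(b_j)$ and at most $J^2$ pairs $(j,k)$. By (a.10) and (a.11), $V$ lies in a set $\mathcal V_m$ that depends only on $(T,m)$, with $\log|\mathcal V_m|\le C(T\rho+L^3)$.

Next, $E|1-V|^2=|1-\bar v|^2+E|V-\bar v|^2$. By independence of the draws and (a.6)-(a.9),

$$E|1-V|^2\le[1+\chi(\lambda)]\,|1-v|^2,\tag{a.12}$$

where

$$\chi(\lambda)=C\min\Big(1,\frac1{T\lambda}\Big)+C\sum_{j,k}\frac{\beta_j^2\,4^{-k}}{n_{jk}}\min\Big(1,\frac{2^{k-j}}\lambda\Big)^2.$$

The function $\chi$ depends only on $(T,m)$, and is continuous and decreasing on $[0,\pi]$. By (a.10) and (a.11),

$$\int_0^\pi\chi\le\frac{CL}T+\frac CT\sum_{j,k}\frac{q_j^3}{2^kn_{jk}}\le C\Big(\rho+\frac LT\Big).$$

Since $n_{jk}\ge q_j^{3/2}2^{-k/2}$, we also have $\chi(0)\le C+C\sum_{j<J}\beta_j(2^j/T)^{1/2}\le C$.

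**d) Spreading the error over all frequencies**

The relative error $\chi$ is small on average, but not near $\lambda=0$. One additional filter, the same for all $v$, replaces it by a bound of the order of its average.

Write $\chi(\lambda)=\nu([\lambda,\pi])$, where $\nu$ is a positive measure on $(0,\pi]$. Its mass is $\chi(0)$, and $\int x\,d\nu(x)=\int_0^\pi\chi$. Let $K=\lceil L\rceil$, $P=\lfloor T/(4K)\rfloor$ and $p(x)=\min(P,\lfloor\pi/x\rfloor)$. Define

$$\psi(\lambda)=\frac{\pi^2}4\int|D_{p(x)}(z)|^2\,d\nu(x).$$

We have $|D_p|\ge2/\pi$ for $\lambda\le\pi/p$, so $\psi\ge\chi$. The trigonometric polynomial $|D_p|^2$ has degree $p-1$, constant term $1/p$, and nonnegative coefficients summing to one. Therefore $\psi=\psi_0+2\operatorname{Re}g(z)$, where $g$ is a real polynomial of degree less than $P$, with $g(0)=0$ and $|g|\le C$ on the circle. The constant term satisfies

$$\psi_0\le\frac{\pi^2}4\int\Big(\frac1P+\frac{2x}\pi\Big)d\nu(x)\le C\Big(\rho+\frac LT\Big).$$

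It follows that $|e^{-g}|^2(1+\chi)\le e^{\psi_0-\psi+\chi}\le e^{\psi_0}$.

Let $U=\sum_{k=0}^K(-g)^k/k!$. This polynomial has degree at most $T/4$, and $U(0)=1$. On the circle, $|U-e^{-g}|\le C^K/K!\le1/T$ for $T$ large. Hence

$$|U|^2(1+\chi)\le1+C(\rho+L/T).$$

By (a.12), the set $\mathcal Q_m=\{U\cdot(1-V):V\in\mathcal V_m\}$ has the required properties. QED

## Appendix 3: Aggregation of the Filters

We prove Lemma 2. The method applies exponential weights to Stein's unbiased risk estimate, an idea of Leung, Barron (2006) [see also Dalalyan, Salmon (2012)]. Here it is run sequentially, with shrinkage factors of James-Stein type. The last step is the usual averaging of a sequential rule [see e.g. Yang (2000)].

**a) The sequential rule**

Let $N=\lceil T/2\rceil$, $\ell_j=\log(1/\omega_j)$, $e_{jt}=e_t(Q_j)$ and $\varepsilon_{jt}=\min(1,64\ell_j^2/t^2)$. Comparison with an integral gives $\sum_t\varepsilon_{jt}\le16\ell_j$. For $1\le t\le N$, define

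$$S_{jt}=\sum_{s=1}^t(1+\varepsilon_{js})e_{js}^2,\qquad\Psi_{jt}=\max_{0\le\kappa\le1}(2\kappa t-\kappa^2S_{jt})\ge0.$$

The maximum is attained at $\kappa_{jt}=\min(1,t/S_{jt})=\min(1,\Psi_{jt}/t)$. Put $r_{jt}=\kappa_{jt}e_{jt}$, so that $r_{jt}^2\le\kappa_{jt}^2S_{jt}\le t$. Finally, let

$$\Phi_t=8\log\sum_j\omega_je^{\Psi_{jt}/8}\ge0,\qquad p_{jt}=\omega_je^{(\Psi_{jt}-\Phi_t)/8},\qquad\bar r_t=\sum_jp_{jt}r_{jt},$$

with $\Psi_{j0}=\Phi_0=0$. We estimate $\theta_t$ by $y_t-\bar r_t$.

A prime denotes the derivative with respect to $y_t$. As a function of $y_t$, $\bar r_t$ is bounded and Lipschitz. Stein's identity, applied to $u_t$, gives

$$E(y_t-\bar r_t-\theta_t)^2=1+EZ_t,\qquad Z_t=\bar r_t^2-2\bar r_t'.\tag{a.13}$$

**b) One step**

Drop the index $t$. Write $E_p$, $\mathrm{Var}_p$ and $\mathrm{Cov}_p$ for moments over $j$ under $(p_j)$, and let $\gamma_j=(1+\varepsilon_j)\kappa_j$. Since $e_j'=1$, we have almost everywhere

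$$\Psi_j'=-2\gamma_jr_j,\qquad r_j'=\kappa_j-\frac{2(1+\varepsilon_j)r_j^2}t\,1_{\{S_j>t\}}\ge\kappa_j-\frac{4r_j^2}t.$$

Also, $\bar r'=E_pr'+\mathrm{Cov}_p(r,\Psi')/8$. Hence

$$Z\le E_p(r^2-2\kappa)+\frac8tE_pr^2-\mathrm{Var}_p\,r+\frac12\mathrm{Cov}_p(r,\gamma r).\tag{a.14}$$

Let $\kappa_*=\min(1,\Phi/t)\in[0,1]$. Split $\gamma r=\kappa_*r+(\gamma-\kappa_*)r$, and use $\mathrm{Cov}(X,Y)\le\mathrm{Var}X+EY^2/4$. Since $(\gamma-\kappa_*)^2\le2(\kappa-\kappa_*)^2+2\varepsilon$, we get

$$\frac12\mathrm{Cov}_p(r,\gamma r)\le\mathrm{Var}_p\,r+\frac14E_p\big[\{(\kappa-\kappa_*)^2+\varepsilon\}r^2\big].$$

Now $|\kappa_j-\kappa_*|\le|\Psi_j-\Phi|/t=8|\log(p_j/\omega_j)|/t$. There are two cases.

- If $p_j\ge\omega_j$, then $(\kappa_j-\kappa_*)^2\le\varepsilon_j$.
- If $p_j<\omega_j$, then $p_j(\kappa_j-\kappa_*)^2r_j^2\le64\omega_j/t$, because $r_j^2\le t$ and $x\log^2x\le1$ on $(0,1]$.

Thus (a.14) yields

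$$Z\le E_p[(1+\varepsilon)r^2-2\kappa]+\frac8tE_pr^2+\frac{16}t.\tag{a.15}$$

**c) Summation**

Inserting $\kappa_{jt}$ in the maximum that defines $\Psi_{j,t-1}$ gives

$$(1+\varepsilon_{jt})r_{jt}^2-2\kappa_{jt}\le\Psi_{j,t-1}-\Psi_{jt}.$$

Moreover, $\sum_jp_{jt}e^{(\Psi_{j,t-1}-\Psi_{jt})/8}=e^{(\Phi_{t-1}-\Phi_t)/8}$. By Jensen's inequality, the first term on the right of (a.15) is at most $\Phi_{t-1}-\Phi_t$.

In particular, $A_t=\sum_jp_{jt}r_{jt}^2$ is at most $2+\Phi_{t-1}-\Phi_t$, so $\sum_{s\le t}A_s\le2t$. Summation by parts gives $\sum_{t\le N}A_t/t\le2\sum_{t\le N}1/t$. Therefore, for every $j$,

$$\sum_{t=1}^NZ_t\le-\Phi_N+32(1+L)\le-\Psi_{jN}+8\ell_j+32(1+L).$$

Taking $\kappa=1/\sigma^2(Q_j)\le1$ in the definition of $\Psi_{jN}$ shows that $E\Psi_{jN}\ge N/\sigma^2(Q_j)-16\ell_j$. By (a.13),

$$\frac1N\sum_{t=1}^NE(y_t-\bar r_t-\theta_t)^2\le1-\frac1{\sigma^2(Q_j)}+\frac{24\ell_j+32(1+L)}N.\tag{a.16}$$

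The rule $y_t-\bar r_t$ is a fixed function of the $t+\lfloor T/2\rfloor\le T$ consecutive observations ending at date $t$. Apply this function to the observations ending at date $T$ instead. By strict stationarity, its risk for $\theta_T$ equals its original risk for $\theta_t$. Let $\delta$ be the average of these $N$ estimators. By convexity, $R(\delta)$ is at most the left-hand side of (a.16), and $N\ge T/2$. QED

## Appendix 4: Nonlinear Forecasts

We prove Proposition 4. Put $v_h=w(h-1)$ and repeat parts b) and c) of Appendix 2 with two changes. No truncation is made, since all windows are at most $T/4$. All blocks are sampled with the same $q=(T/L)^{1/4}$ in place of $q_j$.

By (a.10), the random polynomial $V$ lies in a set $\mathcal V$ of polynomials of degree at most $T/4$. This set does not depend on $w$, and $\log|\mathcal V|\le C(qL+L^3)$.

The absolute values of the coefficients of $\Delta_{jk}(H)$ sum to at most $2\cdot2^{-k}$. Hence, for fixed data, the total variance of the random vector $\sum_hV_hx_{T+1-h}$ is at most

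$$4B^2\sum_jb_j^2\sum_k\frac{4^{-k}}{n(q,2^k)}\le4B^2\Big(\sum_{2^k\le q}\frac{2^k}{q^4}+\sum_{2^k>q}\frac{2^{-3k/2}}{q^{3/2}}\Big)\le\frac{CB^2}{q^3}.$$

Its mean differs from $\sum_hw(h)x_{T-h}$ by at most $CBL/T^3$, because of the rounding.

The function $x\mapsto[y_{T+1}-G(y_T,x)]^2$ has its first two derivatives bounded by $C_B$. In a Taylor expansion around the mean, the linear term has expectation zero. So the loss of $V$, averaged over the draws, exceeds the loss of $w$ by at most $C_Bq^{-3}$. Taking the expectation over the data, some element of $\mathcal V$ has a mean squared forecast error at most that of $w$ plus $C_Bq^{-3}$.

We now use the following result [Cesa-Bianchi, Lugosi (2006), Section 3.3]. For outcomes and $M$ expert forecasts in $[-B,B]$, the exponentially weighted average forecaster with learning rate $1/(8B^2)$ has a cumulated squared loss that exceeds that of any expert by at most $8B^2\log M$, on every sequence.

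Run this forecaster for $\lfloor T/2\rfloor$ steps, with the elements of $\mathcal V$ as experts. Shift each step to the end of the sample and average, as in Appendix 3 c). The resulting forecast has an excess risk of at most

$$C_B\Big(q^{-3}+\frac{qL+L^3}T\Big)\le C_B(L/T)^{3/4}.$$

QED
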